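\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\cav}{cav}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}

\title{Changing the Target in System Design:\\ How Fast Can a No-Regret Learner Be Led?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh, Bishop and Tran-Thanh showed that the designer of a repeated zero-sum game can guide any \emph{stable} no-regret learner close to a chosen mixed strategy. We ask what happens when she changes her mind. For any list of open target sets, we determine the least regret with which a learner can refuse to visit them in order for $T$ rounds. It is $\rho T+O(\sqrt{T\log n})$, where $n$ is the number of the learner's actions and $\rho$ is an explicit iterated concave envelope. For convex targets, $\rho$ decays exponentially in the length of the route, measured in the Funk metric of the simplex. Without a deadline, the number of times the designer can be sure to lead the learner around a closed route of length $\Lambda$ is $(\log T)/\Lambda$ to first order. A single learner with regret at most $1+\sqrt{T\log n}$ enforces this limit for all routes and all payoff matrices at once. Finally, moving targets obey a sharp speed limit. At Funk speed $1/t$, every stable learner with regret $O(T^\alpha)$, $\alpha<1$, can be made to follow the target. At speed $c/t$ this fails for every $c>1$.
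\end{abstract}

\section{Introduction}

In the system design problem of Dinh, Bishop and Tran-Thanh~\cite{dinh}, the column player of a repeated zero-sum game chooses the payoff matrix and then plays against a row player who runs an unknown no-regret algorithm. The column player (the designer) wants the row player (the learner) to adopt a particular mixed strategy. She can achieve this to any accuracy if the learner is stable, meaning that it does not move after a round in which she plays her minimax strategy.

The applications behind this model seldom have one target for all time. The sustainable use of a shared resource varies with the season. The sites that a defender wants an attacker to favour change as her assets move. It is tempting to think that a designer who can guide the learner once can repeat the procedure, so that $k$ targets cost about $k$ times as much as one. This is true for multiplicative weights with a fixed step size. We show that it is badly false for stable no-regret learners in general, and we find the correct law. There are two versions of the problem.

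\textbf{Several targets before a deadline.} The designer has $T$ rounds in which to lead the learner through given targets in a given order. Her only leverage is the learner's regret guarantee. The question is therefore how much regret the learner must accept in order to refuse.

\textbf{Targets that never stop changing.} Play continues for ever, and the target cycles through a list or drifts along a curve. The question is how fast it may move before the learner can no longer be made to follow.

The same mechanism decides both. Suppose the learner's regret may not exceed $R$, and let $r_t$ be the vector of its regrets against the $n$ actions. Then $R\one-r_t$ is a nonnegative portfolio of $n$ assets, and each round is a trade whose prices are the learner's mixed strategy. The designer forces the prices to a target by threatening to bankrupt the learner. But if the prices are going to be forced from $p$ to $p'$, the learner can hold out until it owns the asset that will rise most. This multiplies its wealth by $\max_i p_i'/p_i$, and the gains compound. Each concession thus pays for longer resistance to the next demand.

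\subsection{Main Contributions}

1. We solve the problem with a deadline, for arbitrary open targets. The least regret of a learner that refuses them lies between $\rho T$ and $\rho T+\sqrt{(T\log n)/2}$, with an explicit $\rho$ (Theorem~\ref{thm:price}). For $\delta$-neighbourhoods of fully mixed strategies $p_1,\dots,p_k$, we have
\[
\rho\sim c_A\,\delta\prod_{j<k}\min_i\frac{p_{j,i}}{p_{j+1,i}}\qquad(\delta\to0),
\]
where the payoff matrix $A$ affects only the constant $c_A$ (Theorem~\ref{thm:funk}).

2. Without a deadline, we show that the optimal number of laps of a closed route of Funk length $\Lambda$ grows as $(\log T)/\Lambda$ (Theorems~\ref{thm:learner} and~\ref{thm:designer}). The designer's policy uses one fixed matrix and no knowledge of the learner's rule. The matching learner knows neither the route nor the matrix, and it succeeds even against a designer who knows its rule and replaces the matrix in every round.

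3. We prove that the critical Funk speed for a moving target is exactly $1/t$, and that the critical speed itself is attainable (Theorem~\ref{thm:speed}).

\subsection{Related Work}

The model and the notion of stability come from~\cite{dinh}. Our designer alternates her minimax strategy with a response to the learner's last move, as does the LRCA algorithm of~\cite{lrca}. Both papers have one fixed target, as does the work on steering by game redesign~\cite{ma} and by payments~\cite{steer}.

More is known when the learner's rule is given. Zhang, Du and Dong~\cite{control} characterise the games in which a continuous-time Follow the Regularized Leader (FTRL) learner can be moved between any two fully mixed strategies. Brown, Papadimitriou and Roughgarden~\cite{bpr} steer gradient descent in changing games. Our guarantees cover every stable no-regret rule, and our impossibility results show that this is a much harder task.

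The closest work concerns learning an opponent's payoffs. Brown, Schneider and Vodrahalli~\cite{bsv} simulate a sequence of best-response queries, in exponential time against general no-regret learners and in polynomial time under adaptive regret. They also give games that take exponential time to learn against a mean-based learner. Zhang, Lin, Chen and Sandholm~\cite{paying} point out that accumulated negative regret lets an agent delay its response, and they avoid this by using signals. So negative regret is a known obstacle. In our setting the payoffs are known, and we determine how much of this obstacle the learner can force the designer to create. We know of no earlier matching bounds for a changing target.

Several ideas in our proofs are borrowed. The reading of regularised learners as market makers is due to Chen and Vaughan~\cite{chen}. Setting prices so that a chosen trading strategy cannot grow rich is the principle of defensive forecasting~\cite{vovk}. Compounding the gains from buying low and selling high is the idea behind Dubins' upcrossing inequality~\cite{dubins}. Concave envelopes entered repeated games with Aumann and Maschler~\cite{aumann}. Our estimates for entropic regularisation are standard~\cite{cbl}.

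\section{Preliminaries}

Let $n\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^n$. Open sets and neighbourhoods are relative to $\Delta$. Inequalities between vectors are coordinatewise, and logarithms are natural. The game is a matrix $A\in[0,1]^{n\times m}$, and the learner pays $x^\top Ay$ when the mixed strategies are $x$ and $y$. For a vector $u$ whose coordinates sum to zero, put
\[
\sigma(u)=\max_y u^\top Ay\le\tfrac12\|u\|_1 .
\]
We assume throughout that
\begin{equation}\label{eq:A}
Ay^*\text{ is a multiple of }\one\text{ for some strategy }y^*,\qquad\text{and}\qquad\sigma(u)>0\text{ for }u\ne0 .
\end{equation}
This holds whenever the learner's minimax strategy $x^*$ is unique and fully mixed. Indeed, complementary slackness gives the first condition for any minimax $y^*$, and if $\sigma(u)\le0$ then $x^*+\epsilon u$ is minimax for small $\epsilon>0$. So \eqref{eq:A} covers the identity matrix and, after rescaling, the full-support designs of~\cite{dinh}. It also covers the matrix whose columns are all the vectors in $\{0,1\}^n$, which represents a designer who may redesign the game in every round.

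For fully mixed $p$ and $p'$, define
\[
F(p,p')=\log\max_i\frac{p_i'}{p_i}.
\]
This is the least $b$ with $e^{-b}p'\le p$. Up to the order of its arguments it is the \emph{Funk metric} of $\Delta$. It is continuous, satisfies the triangle inequality and is positive unless $p=p'$, but it is not symmetric. The \emph{length} of a path $p_1,\dots,p_k$ is $\sum_{j<k}F(p_j,p_{j+1})$.

For continuous $\varphi:\Delta\to\mathbb R$, let $\cav\varphi$ be its least concave majorant. This function is continuous because $\Delta$ is a polytope~\cite[Theorem~10.2 and Corollary~17.2.1]{rock}. An affine function dominates $\varphi$ if and only if it dominates $\cav\varphi$. Hence, for $r\in\mathbb R^n$ and $s\ge0$,
\begin{equation}\label{eq:cav}
\max_{p\in\Delta}\{\ip pr+s\varphi(p)\}=\max_{p\in\Delta}\{\ip pr+s\cav\varphi(p)\}.
\end{equation}

\section{Problem Setting}\label{sec:setting}

In round $t$ the learner plays $x_t\in\Delta$ and the designer plays $y_t$. The learner then sees the loss vector $\ell_t=Ay_t$. The designer sees $A^\top x_t$, which determines $x_t$ by \eqref{eq:A}. A \emph{learner} is any rule that chooses $x_t$ as a function of $\ell_1,\dots,\ell_{t-1}$. Its regret vector and its regret are
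\[
r_t=\sum_{s\le t}\bigl(\ip{x_s}{\ell_s}\one-\ell_s\bigr),\qquad \Reg_t=\max_{p\in\Delta}\ip p{r_t}.
\]
It is \emph{no-regret} if $\limsup\Reg_T/T\le0$ on every loss sequence.

\begin{defn}[\cite{dinh}]
A learner is \emph{stable} if $x_{t+1}=x_t$ whenever $y_t=y^*$.
\end{defn}

Any learner can be \emph{stabilised}: when $\ell_t$ is a multiple of $\one$, discard the round and repeat $x_t$. Such rounds do not change $r_t$. Deleting those before round $T$ leaves a play of the original learner with at most $T$ rounds, the same final regret vector, and the same sequence of strategies up to repetitions. We may therefore analyse our two learners before stabilising them.

\begin{defn}
An \emph{itinerary} is a list $(S_1,\dots,S_k)$ of nonempty proper open subsets of $\Delta$. It is \emph{completed} by round $T$ if there are $t_1\le\dots\le t_k\le T$ with $x_{t_j}\in S_j$ for all $j$. A \emph{region} is a nonempty open convex set whose closure consists of fully mixed strategies.
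\end{defn}

Until completion, the \emph{current target} in round $t$ is $S_j$, where $j$ is least such that $(S_1,\dots,S_j)$ is not completed by round $t$. Note that $x_t$ never lies in the current target.

The designer \emph{aims at} $p$ in round $t$ if she plays a column that maximises $(x_t-p)^\top Ay$. In that case
\begin{equation}\label{eq:aim}
\ip p{r_t-r_{t-1}}=\sigma(x_t-p).
\end{equation}
Aiming requires her to know $x_t$ in advance. If she knows the learner's rule, she can aim in every round. Against an unknown stable learner, she can play $y^*$ in odd rounds and aim in even rounds. While the learner is outside $S_j$, the increase \eqref{eq:aim} is at least the \emph{depth}
\[
d_j(p)=\min_{x\in\Delta\setminus S_j}\sigma(x-p).
\]
The function $d_j$ is continuous, takes values in $[0,1]$, and is positive exactly on $S_j$.

\section{The Price of Refusing an Itinerary}

Fix an itinerary $(S_1,\dots,S_k)$. Working backwards from $f_{k+1}\equiv1$, define
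\begin{equation}\label{eq:rho}
\varphi_j=\min(d_j,f_{j+1}),\qquad f_j=\cav\varphi_j,\qquad \rho=\max_\Delta f_1 .
\end{equation}
These functions are continuous and nonnegative. Since $f_{j+1}$ is concave, we have $f_j\le f_{j+1}$. The minimum reflects the learner's choice between paying to stay out of $S_j$ and conceding it. The envelope reflects its freedom to trade in the meantime.

Our learners will use such functions as regularisers. Let $H(\xi)=-\sum_i\xi_i\log\xi_i\in[0,\log n]$. For continuous concave $g$ and $\eta>0$, put
\[
\Phi_\eta(r,g)=\max_{\xi\in\Delta}\bigl\{\ip\xi r+g(\xi)+H(\xi)/\eta\bigr\},
\]
and call the unique maximiser the \emph{leader}. The second part of the next lemma lets a learner switch to a much larger regulariser at no cost.

\begin{lemma}\label{lem:step}
Let $\xi$ be the leader of $\Phi_\eta(r,g)$.
\begin{enumerate}
\item[(i)] For all $x\in\Delta$ and $\ell\in[0,1]^n$,
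\[
\Phi_\eta(r+\ip x\ell\one-\ell,\,g)\le\Phi_\eta(r,g)+\ip{x-\xi}\ell+\eta/8 .
\]
\item[(ii)] If $g'$ is continuous and concave and equals $g$ near $\xi$, then $\Phi_\eta(r,g')$ has the same leader and the same value as $\Phi_\eta(r,g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\xi'\in\Delta$ and let $a=\|\xi'-\xi\|_1$. Entropy is $1$-strongly concave in $\|\cdot\|_1$, so the old objective at $\xi'$ is at most $\Phi_\eta(r,g)-a^2/(2\eta)$. The update adds $\ip{x-\xi'}\ell\le\ip{x-\xi}\ell+a/2$. Since $a/2-a^2/(2\eta)\le\eta/8$, part (i) follows. In (ii), $\xi$ is a local maximiser of the new objective. That objective is concave, so $\xi$ is a global maximiser.
\end{proof}

\begin{algorithm}[ht]
$j\leftarrow1$, \ $\eta\leftarrow\sqrt{8(\log n)/T}$\;
\For{$t=1,\dots,T$}{
$\xi_t\leftarrow$ the leader of $\Phi_\eta(r_{t-1},(T-t)f_j)$\;
\lWhile{$f_j(\xi_t)<d_j(\xi_t)$}{$j\leftarrow j+1$}
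play $x_t\in\Delta\setminus S_j$ with $\sigma(x_t-\xi_t)=d_j(\xi_t)$\;
}
\caption{Refusing an itinerary for $T$ rounds}\label{alg:refuse}
\end{algorithm}

\begin{theorem}\label{thm:price}
Fix an itinerary and a horizon $T$, and let $\rho$ be as in \eqref{eq:rho}.
\begin{enumerate}
\item[(a)] A designer who knows the learner's rule can ensure that either the itinerary is completed by round $T$ or $\Reg_T\ge\rho T$. Against an unknown stable learner, she can ensure the same with $\rho\lfloor T/2\rfloor$ in place of $\rho T$.
\item[(b)] There is a stable learner that, whatever the designer plays, does not complete the itinerary by round $T$ and has $\Reg_t\le\rho T+\sqrt{(T\log n)/2}$ for all $t\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The designer has $K$ rounds in which she can aim, where $K=T$ or $K=\lfloor T/2\rfloor$. In the other rounds she plays $y^*$, which leaves the regret vector unchanged. Suppose the itinerary is not completed. When the regret vector is $r$, the current target is $S_j$ and $s$ aiming rounds remain, set
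\[
\Psi=\max_{p\in\Delta}\{\ip pr+sf_j(p)\}.
\]
At the start $\Psi\ge K\rho$, and at the end $\Psi=\Reg_T$. It suffices to keep $\Psi$ from decreasing. An increase in $j$ does no harm, since $f_j\le f_{j+1}$. In an aiming round, \eqref{eq:cav} provides a point $p$ with $\Psi=\ip pr+s\varphi_j(p)$, and she aims at it. As $x_t\notin S_j$, this raises $\ip pr$ by at least $d_j(p)\ge\varphi_j(p)$. The new value of $\Psi$ is therefore at least
\[
\ip pr+\varphi_j(p)+(s-1)f_j(p)\ge\ip pr+s\varphi_j(p).
\]

(b) We use Algorithm~\ref{alg:refuse}, stabilised. Let $j_t$ be the value of $j$ when $x_t$ is played, and let $j_0=1$. Since $f_k\ge d_k$, we always have $j_t\le k$.

Suppose that $x_{t_i}\in S_i$ for some $t_1\le\dots\le t_k$. We show by induction that $j_{t_i}>i$. The sequence $j_t$ is nondecreasing, so the previous step gives $j_{t_i}\ge i$, which is trivial for $i=1$. Equality is impossible because $x_t\notin S_{j_t}$. For $i=k$ we reach a contradiction, so the itinerary is not completed.

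Next consider a step of the while loop. There $\min(d_j,f_{j+1})(\xi_t)\le f_j(\xi_t)<d_j(\xi_t)$, so $f_{j+1}<d_j$ at $\xi_t$ and, by continuity, near $\xi_t$. On that neighbourhood $f_{j+1}=\varphi_j\le f_j\le f_{j+1}$. By Lemma~\ref{lem:step}(ii), the loop preserves both the leader and the value of $\Phi_\eta(r_{t-1},(T-t)f_j)$. It also preserves $f_j(\xi_t)$, so when it ends
\[
\ip{x_t-\xi_t}{\ell_t}\le d_{j_t}(\xi_t)\le f_{j_t}(\xi_t)=f_{j_{t-1}}(\xi_t).
\]
Let $P_t=\Phi_\eta(r_t,(T-t)f_{j_t})$. Lemma~\ref{lem:step}(i) now gives
\[
P_t\le\Phi_\eta\bigl(r_{t-1},(T-t)f_{j_{t-1}}\bigr)+f_{j_{t-1}}(\xi_t)+\eta/8\le P_{t-1}+\eta/8,
\]
where the second inequality evaluates the objective defining $P_{t-1}$ at $\xi_t$. Finally, $\Reg_t\le P_t$ and $P_0\le\rho T+(\log n)/\eta$. The choice of $\eta$ gives the stated bound.
\end{proof}

We now evaluate $\rho$ when the targets are regions. Let $L$ be the least length of a path $p_1,\dots,p_k$ with $p_j\in\overline S_j$. Let $\mu>0$ be the least coordinate of any point of $\bigcup_j\overline S_j$. Define $g_{k+1}\equiv1$ and
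\begin{equation}\label{eq:g}
g_j(\xi)=\max_{p\in\overline S_j}\Bigl(\min_i\frac{\xi_i}{p_i}\Bigr)g_{j+1}(p).
\end{equation}

\begin{lemma}\label{lem:g}
Each $g_j$ with $j\le k$ is nonnegative, concave, and Lipschitz in $\|\cdot\|_\infty$ with constant $\mu^{-1}\max g_{j+1}$. We have $g_j\le g_{j+1}$, with equality on $S_j$. Moreover, $e^{-L}\min_i\xi_i\le g_1(\xi)\le e^{-L}$.
\end{lemma}

\begin{proof}
Nonnegativity and the Lipschitz bound are immediate from \eqref{eq:g}. Unrolling the recursion gives
\[
g_j(\xi)=\max_{p_l\in\overline S_l,\ j\le l\le k}\Bigl(\min_i\frac{\xi_i}{p_{j,i}}\Bigr)\exp\Bigl(-\sum_{l=j}^{k-1}F(p_l,p_{l+1})\Bigr).
\]
The first factor lies between $\min_i\xi_i$ and $1$, which proves the bounds on $g_1$.

Let $C_l=\{ap:a\ge0,\ p\in\overline S_l\}$, which is a convex cone. For $a,a'\ge0$ we have $a'p'\le ap$ if and only if $a'\le ae^{-F(p,p')}$. Hence
\[
g_j(\xi)=\max\{\ip\one{z_k}:\ \xi\ge z_j\ge\dots\ge z_k,\ z_l\in C_l\}.
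\]
The constraints are jointly convex in $(\xi,z_j,\dots,z_k)$, so $g_j$ is concave. Dropping $z_j$ shows that $g_j\le g_{j+1}$. If $\xi\in S_j$, taking $z_j=\xi$ gives equality.
\end{proof}

\begin{theorem}\label{thm:funk}
Let $S_1,\dots,S_k$ be regions. For every path $p_1,\dots,p_k$ with $p_j\in S_j$, of length $L'$ say,
\[
e^{-L'}\min_jd_j(p_j)\ \le\ \rho\ \le\ e^{-L}\max_\Delta d_k .
\]
In particular, if the targets are Euclidean $\delta$-balls around the points of a fixed fully mixed path of length $L_0$, then $\rho=(1+o(1))\,c_A\delta e^{-L_0}$ as $\delta\to0$. Here $c_A>0$ depends only on $A$.
\end{theorem}

\begin{proof}
For fully mixed $p,p'$ and $a=e^{-F(p,p')}$, we can write $p=ap'+(1-a)p''$ with $p''\in\Delta$. So every nonnegative concave $f$ satisfies $f(p)\ge e^{-F(p,p')}f(p')$. Thus $f_k(p_k)\ge d_k(p_k)$ and
\[
f_j(p_j)\ge\min\bigl\{d_j(p_j),\ e^{-F(p_j,p_{j+1})}f_{j+1}(p_{j+1})\bigr\}\qquad(j<k).
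\]
The lower bound follows by backward induction.

For the upper bound, let $D=\max d_k$. We show by backward induction that $f_j\le Dg_j$ for $j\le k$. Outside $S_j$ we have $\varphi_j=0$. On $S_j$ we have $\varphi_j\le Dg_{j+1}=Dg_j$, by the definition of $D$ if $j=k$ and by the induction hypothesis otherwise. Since $Dg_j$ is concave, it dominates $f_j$. Hence $\rho\le De^{-L}$.

Finally, let $S_j$ be a small ball of radius $\delta$ and centre $o_j$. By homogeneity of $\sigma$, the minimum defining the depth of a point of $S_j$ is attained on the bounding sphere. So $d_j(o_j+\delta u)=\delta\min_{\|u'\|_2=1}\sigma(u'-u)$ for $\|u\|_2\le1$, where $u$ and $u'$ have coordinate sum zero. Therefore $\max d_j=c_A\delta$ for a constant $c_A>0$ independent of $j$ and $\delta$. Take each $p_j$ to be a deepest point of $S_j$. Both $L$ and $L'$ tend to $L_0$ as $\delta\to0$.
\end{proof}

Consider the stable learners that guarantee regret $C\sqrt T$ at a known deadline $T$, where $C\ge\sqrt{2\log n}$. By Theorem~\ref{thm:price}, the designer can force the itinerary on all of them if $T>9C^2/\rho^2$, and she cannot if $T\le C^2/(4\rho^2)$. For example, suppose small targets alternate between $(\frac13,\frac23)$ and $(\frac23,\frac13)$. In the limit $\delta\to0$, every change of mind halves $\rho$ and so quadruples both thresholds.

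\section{Changing Targets without a Deadline}

We now let play continue indefinitely, and we begin with targets that recur.

\begin{defn}
Let $S_1,\dots,S_k$ be regions, extended periodically by $S_{j+k}=S_j$. Let $\Lambda$ be the least length of a closed path $p_1,\dots,p_k,p_1$ with $p_j\in\overline S_j$. If $\Lambda>0$, the regions form a \emph{tour} of length $\Lambda$. The number of \emph{laps} $N_T$ is the largest $N$ such that $(S_1,\dots,S_{Nk})$ is completed by round $T$.
\end{defn}

The condition $\Lambda>0$ says that the closures have no common point. In particular, no lap begins and ends in the same round. Our first step is to find regularisers that grow by exactly $e^\Lambda$ per lap.

\begin{lemma}\label{lem:h}
For every tour there are continuous concave functions $h_1\le h_2\le\cdots$ on $\Delta$ such that
\[
h_j=h_{j+1}\text{ on }S_j,\qquad h_{j+k}=e^\Lambda h_j,\qquad \mu\min_i\xi_i\le h_1(\xi)\le1 .
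\]
\end{lemma}

\begin{proof}
We first show that a closed path $p_1,\dots,p_{Kk},p_{Kk+1}=p_1$ with $p_j\in\overline S_j$ has length at least $K\Lambda$. Write its length as $K\theta$. Let $b_j$ be its length from $p_1$ up to $p_j$, and put $z_j=e^{-b_j}p_j$. Then $z_1\ge\dots\ge z_{Kk+1}=e^{-K\theta}z_1$. Define
\[
\bar z_j=\sum_{i=0}^{K-1}e^{i\theta}z_{j+ik}\qquad(1\le j\le k+1).
\]
These vectors satisfy $\bar z_1\ge\dots\ge\bar z_{k+1}=e^{-\theta}\bar z_1$. Write $\bar z_j=a_j\bar p_j$ with $\bar p_j\in\Delta$. By convexity $\bar p_j\in\overline S_j$. Also $\bar p_{k+1}=\bar p_1$ and $F(\bar p_j,\bar p_{j+1})\le\log(a_j/a_{j+1})$. Summing over $j$ gives $\Lambda\le\theta$, as required.

Let $L_K$ and $g_j^K$ be the quantities of Lemma~\ref{lem:g} for the itinerary $(S_1,\dots,S_{Kk})$. Closing a path adds at most $\log(1/\mu)$ to its length, and an optimal closed path can be repeated $K$ times. Hence $K\Lambda-\log(1/\mu)\le L_K\le K\Lambda$, and Lemma~\ref{lem:g} gives
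\[
\mu\min_i\xi_i\le\mu e^{K\Lambda}g_1^K(\xi)\le1 .
\]
Define $h_j=\liminf_{K\to\infty}\mu e^{K\Lambda}g_j^K$. By periodicity $g_{j+k}^{K+1}=g_j^K$, so $h_{j+k}=e^\Lambda h_j$. For $K>j$ we have $g_j^K\le g^K_{jk+1}=g_1^{K-j}$, so $\mu e^{K\Lambda}g_j^K\le e^{j\Lambda}$. By Lemma~\ref{lem:g}, for each $j$ these functions are thus bounded and Lipschitz uniformly in $K$. Hence $h_j$ is finite and continuous. Concavity, monotonicity in $j$ and equality on $S_j$ all pass to the lower limit.
\end{proof}

Call a tour \emph{rational} if its regions are interiors of polytopes with rational vertices. There are countably many such tours. Number them $\tau=1,2,\dots$, and write $S_j^\tau$, $h_j^\tau$, $\Lambda_\tau$, $\mu_\tau$ and $N_T^\tau$ for their data. Algorithm~\ref{alg:all} speculates on all of them together.

\begin{algorithm}[ht]
\For{$t=1,2,\dots$}{
start a counter $j(t)\leftarrow1$ for tour number $t$, and set $\eta_t\leftarrow2\sqrt{(\log n)/t}$\;
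play the leader $x_t$ of $\Phi_{\eta_t}(r_{t-1},G)$, where $G=2^{-t}+\sum_{\tau\le t}2^{-\tau}h^\tau_{j(\tau)}$\;
\For{$\tau=1,\dots,t$}{
\lWhile{$x_t\in S^\tau_{j(\tau)}$}{$j(\tau)\leftarrow j(\tau)+1$}
}
}
\caption{Resisting every tour}\label{alg:all}
\end{algorithm}

\begin{theorem}\label{thm:learner}
Algorithm~\ref{alg:all}, stabilised, has $\Reg_T\le1+\sqrt{T\log n}$ for all $T$ and all loss sequences in $[0,1]^n$. For every tour of length $\Lambda$ and every $0<\lambda<\Lambda$, there is $\kappa>0$ such that, for all loss sequences, all $T$ and all $\xi\in\Delta$,
\begin{equation}\label{eq:profit}
\ip\xi{r_T}\le1+\sqrt{T\log n}-\kappa\,e^{\lambda N_T}\min_i\xi_i .
\end{equation}
Consequently $N_T\le\lambda^{-1}\log T+O(1)$, whatever the designer does.
\end{theorem}

\begin{proof}
Every while loop ends, because the regions of a tour have no common point. Let $G_t^-$ and $G_t$ be the function $G$ before and after the counters advance in round $t$, and let $G_0\equiv1$. Since $h_1^t\le1$, we have $G_t^-\le G_{t-1}$. Each advance replaces some $h_j^\tau$ by $h_{j+1}^\tau$, and these agree on the open set $S_j^\tau\ni x_t$. So $G_t=G_t^-$ near $x_t$.

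Put $P_t=\Phi_{\eta_t}(r_t,G_t)$, with $P_0=1$ and $1/\eta_0=0$. The two parts of Lemma~\ref{lem:step} give
\[
P_t\le\Phi_{\eta_t}(r_{t-1},G_t^-)+\frac{\eta_t}8\le P_{t-1}+\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)\log n+\frac{\eta_t}8 .
\]
Summing, and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain
\begin{equation}\label{eq:master}
\ip\xi{r_T}+G_T(\xi)\le P_T\le1+\sqrt{T\log n}\qquad(\xi\in\Delta).
\end{equation}
Since $G_T\ge0$, this proves the regret bound.

We next claim that, for every rational tour $\tau$,
\begin{equation}\label{eq:growth}
G_T(\xi)\ge2^{-\tau}\mu_\tau\,e^{(N_T^\tau-\tau)\Lambda_\tau}\min_i\xi_i .
\end{equation}
If $N_T^\tau<\tau$, this follows from $G_T\ge2^{-T}$ when $T<\tau$, and from $G_T\ge2^{-\tau}h_1^\tau$ when $T\ge\tau$. Suppose instead that $N_T^\tau\ge\tau$. No lap begins and ends in the same round, so lap number $\tau$ begins in round $\tau$ or later. The counter $j(\tau)$ starts in round $\tau$ and advances at every opportunity, so it records at least $N_T^\tau-\tau$ full laps. Lemma~\ref{lem:h} then gives \eqref{eq:growth}.

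Now take any tour and any $0<\lambda<\Lambda$. Enclose each $\overline S_j$ in the interior of a slightly larger polytope with rational, fully mixed vertices. The function $F$ is uniformly continuous on compact sets of fully mixed strategies, so this can be done in such a way that the resulting rational tour $\tau$ has $\Lambda_\tau>\lambda$. Clearly $N_T^\tau\ge N_T$. Thus \eqref{eq:master} and \eqref{eq:growth} prove \eqref{eq:profit} with $\kappa=2^{-\tau}\mu_\tau e^{-\tau\Lambda_\tau}$. For the last statement, take $\xi$ uniform and use $\ip\xi{r_T}\ge-T$.
\end{proof}

The designer in~\cite{dinh} also cares about her own regret, and \eqref{eq:profit} shows that laps are exponentially expensive for her. Suppose the game has value $v$ and the learner has a fully mixed minimax strategy $x^*$. Her total payoff is at most $vT+\ip{x^*}{r_T}$, while her best fixed column earns at least $vT$. Against this learner her regret is therefore at least $\Omega(e^{\lambda N_T})-O(\sqrt T)$.

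We now show that no stable learner can resist more than this. The key fact is that the learner's wealth cannot compound faster than the Funk length of the designer's aims allows.

\begin{lemma}\label{lem:discount}
Against a stable learner, let the designer play $y^*$ in round $2s-1$ and aim at a fully mixed $a_s$ in round $2s$, for every $s\ge1$. Suppose that $\Reg_{2s}\le B_s$ for $s\ge0$, and that $b_1=0$ and $b_{s+1}-b_s\ge F(a_s,a_{s+1})$. Then, for every $K$,
\[
\sum_{s=1}^Ke^{-b_s}\bigl(\sigma(x_{2s}-a_s)-(B_s-B_{s-1})\bigr)\le B_0 .
\]
\end{lemma}

\begin{proof}
Put $w_s=B_s\one-r_{2s}\ge0$ and $z_s=e^{-b_s}a_s$, so that $z_{s+1}\le z_s$. By \eqref{eq:aim}, the $s$th term of the sum is
\[
\ip{z_s}{w_{s-1}-w_s}\le\ip{z_s}{w_{s-1}}-\ip{z_{s+1}}{w_s}.
\]
The right-hand sides telescope to at most $\ip{z_1}{w_0}=B_0$.
\end{proof}

\begin{theorem}\label{thm:designer}
For every tour of length $\Lambda$ and every $\lambda>\Lambda$, the designer has a policy that achieves $N_T\ge\lambda^{-1}\log T-O(1)$ against every stable no-regret learner. Only the $O(1)$ term depends on the learner.
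\end{theorem}

\begin{proof}
By continuity of $F$, there are points $p_j\in S_j$ forming a closed path of length at most $\lambda$. Extend them periodically, and let $\epsilon=\min_jd_j(p_j)>0$. The designer plays $y^*$ in round $2s-1$. If $S_{j_s}$ is then the current target, she aims at $a_s=p_{j_s}$ in round $2s$. By stability $x_{2s}\notin S_{j_s}$, so $\sigma(x_{2s}-a_s)\ge\epsilon$.

Since the learner is no-regret, there is $B>0$ with $\Reg_{2s}\le B+\epsilon s/2$ for all $s$. Apply Lemma~\ref{lem:discount} with these bounds and with
\[
b_s=\sum_{j=j_1}^{j_s-1}F(p_j,p_{j+1})\le(N_{2s}+1)\lambda .
\]
It gives $K(\epsilon/2)e^{-(N_{2K}+1)\lambda}\le B$. Taking logarithms with $K=\lfloor T/2\rfloor$ completes the proof.
\end{proof}

Theorems~\ref{thm:learner} and~\ref{thm:designer} identify $1/\Lambda$ as the optimal coefficient of $\log T$, for every matrix satisfying \eqref{eq:A}. Because $F$ is asymmetric, the direction of travel matters. The triangle through $\frac17(4,2,1)$, $\frac17(1,4,2)$ and $\frac17(2,1,4)$ has length $\log8$ in this order and $\log64$ in reverse. As the targets shrink to these points, the designer can guarantee twice as many laps one way round as the other.

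The same tools settle the case of a drifting target. We say that the learner \emph{tracks} a sequence $(p_t)$ if $\frac1T\sum_{t\le T}\|x_t-p_t\|_2\to0$. A $C^1$ curve $\gamma$ of fully mixed strategies has \emph{unit speed} if $\max_i\dot\gamma_i/\gamma_i\equiv1$. Every regular $C^1$ curve of fully mixed strategies can be parametrised in this way, and then
\begin{equation}\label{eq:speed}
F(\gamma(s),\gamma(s+\omega))=\max_i\int_s^{s+\omega}\frac{\dot\gamma_i}{\gamma_i}\le\omega\qquad(\omega\ge0).
\end{equation}

\begin{theorem}\label{thm:speed}
\begin{enumerate}
\item[(a)] Let $(p_t)$ be fully mixed with $F(p_t,p_{t+1})\le1/t$. The designer has a policy under which every stable learner with regret $O(T^\alpha)$, for some $\alpha<1$, tracks $(p_t)$. She need not know $p_t$ before round $t$.
\item[(b)] Let $\gamma$ be any periodic unit-speed curve and let $p_t=\gamma(c\log t)$, so that $F(p_t,p_{t+1})\le c/t$. If $c>1$, the learner of Theorem~\ref{thm:learner} does not track $(p_t)$ on any loss sequence.
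\end{enumerate}
\end{theorem}

\begin{proof}
(a) The designer plays $y^*$ in odd rounds and aims at $a_s=p_{2s}$ in round $2s$. Then $F(a_s,a_{s+1})\le1/s$. Apply Lemma~\ref{lem:discount} with $b_s=\sum_{i<s}1/i\in[\log s,1+\log s]$ and $B_s=Cs^\alpha$, where $C$ is large and we may assume $\alpha>0$. Since $\sum_s(B_s-B_{s-1})/s$ converges, so does $\sum_s\sigma(x_{2s}-p_{2s})/s$. Kronecker's lemma gives
\[
\frac1K\sum_{s\le K}\sigma(x_{2s}-p_{2s})\to0 .
\]
By \eqref{eq:A} and compactness, $\sigma(u)$ is at least a positive constant times $\|u\|_2$. This deals with the even rounds. The odd rounds follow from $x_{2s-1}=x_{2s}$ and $\|p_{t+1}-p_t\|_1\le2(e^{1/t}-1)\to0$.

(b) Let $Q$ be a period of $\gamma$. By uniform continuity of $\dot\gamma_i/\gamma_i$, the quantity in \eqref{eq:speed} equals $\omega+o(\omega)$ as $\omega\to0$, uniformly in $s$. So the closed path through the points $\gamma(jQ/k)$, $1\le j\le k$, has length tending to $Q$ as $k\to\infty$. For a large $k$ and then a small $\delta$, the $\delta$-balls $S_j$ around these points form a tour of length $\Lambda>Q/c$.

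Choose $0<\omega<Q/k$ such that $\gamma$ moves by at most $\delta/2$ in $\|\cdot\|_2$ on any interval of length $\omega$. The windows
\[
I_j=\{t:\ jQ/k\le c\log t\le jQ/k+\omega\}\qquad(j\ge1)
\]
are disjoint and occur in order, and $|I_j|/\max I_j\to1-e^{-\omega/c}>0$. If the learner stays outside $S_j$ during $I_j$, then $\|x_t-p_t\|_2\ge\delta/2$ throughout $I_j$. A learner that tracks $(p_t)$ must therefore visit $S_j$ during $I_j$ for all large $j$. This gives $N_T\ge(c/Q)\log T-O(1)$, which contradicts Theorem~\ref{thm:learner} for $Q/c<\lambda<\Lambda$.
\end{proof}

We close by explaining why these limits do not show up for standard algorithms. The exponential cost disappears if the learner's regret is also bounded from below.

\begin{claim}\label{claim:ftrl}
Let $A$ be the identity matrix, and suppose each $S_j$ contains a point $p_j$ of depth at least $\epsilon$. Suppose a stable learner guarantees $|\Reg_t|\le R$ for all $t\le T$. Then the designer can complete $(S_1,\dots,S_k)$ whenever $k\bigl(2(n+1)R/\epsilon+2\bigr)\le T$.
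\end{claim}

\begin{proof}
She handles the targets in turn, starting each phase with the cumulative losses of all actions equal. At that moment $r_t=\Reg_t\one\ge-R\one$. In phase $j$ she alternates the uniform strategy $y^*$ with aiming at $p_j$, until a $y^*$ round shows the learner in $S_j$. Each aiming round raises $\ip{p_j}r$ by at least $\epsilon$, so there are $M\le2R/\epsilon$ of them. She then equalises the cumulative losses, by playing each column until it has been used as often as the most used one. This takes at most $(n-1)M$ rounds, so the whole phase lasts at most $(n+1)M+1$ rounds.
\end{proof}

FTRL with a fixed regulariser has $\Reg_t\ge0$ on every sequence of linear losses~\cite{gofer}, and it is stable in this game. By Claim~\ref{claim:ftrl}, multiplicative weights tuned for the horizon $T$ can be led around any tour $\Omega(\sqrt T)$ times. Algorithm~\ref{alg:all} has the same order of regret and allows only $O(\log T)$ laps.

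\section{Conclusion}

A stable no-regret learner can be guided to any target, but it can make every change of target multiply the cost of the next. We computed the price of refusing an arbitrary itinerary and showed that, for convex targets, the multiplier is governed by the Funk metric. This led to the sharp rate $(\log T)/\Lambda$ for recurring targets and to the sharp speed limit $1/t$ for drifting ones. No choice of payoff matrix improves either limit.

Some questions remain. With a deadline, our bounds for a designer who does not know the learner's rule leave a factor of two in the regret, caused by the rounds she spends on $y^*$. Algorithm~\ref{alg:all} is an existence result: we make no claim about its running time, and the constant $\kappa$ may be tiny. It would also be interesting to know what replaces the Funk length when the learner must keep its swap regret small.

\end{document}
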